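# A Short Proof of the Error Bound for Coordinate-free Isoline Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and You steer a Dubins robot along an isoline of an unknown planar field by a PI-like controller. They bound the steady-state error when the integral gain is zero, the gradient norm is bounded above and away from zero, the Hessian is bounded, and the control parameters satisfy explicit inequalities. We replace their cascade of Lyapunov estimates by one monotone quantity, the tracking error minus a multiple of the relative heading. The resulting bound is sharper than the one their argument gives, and holds for every initial heading. It implies their printed bound on a range of the saturation width $c_2$ that strictly contains the range $c_2\ge1$ covered by their argument. An example shows that the printed bound can fail for small $c_2$. We also reduce their local stability theorem for circular fields, with positive integral gain, to one Routh–Hurwitz inequality.

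## I. Introduction

In isoline tracking, a robot has to find and follow a prescribed level curve of a scalar field. Here it knows neither its position nor the field gradient, and senses only the field value and its rate of change.

Both discontinuous and continuous feedback laws have been used in this setting. Matveev et al. [4], [5] switch the turning rate according to the sign of the error rate plus a saturated error. Baronov and Baillieul [6] use a PD law in a harmonic field. Dong and You [1] feed a smooth version of the switching variable into a PI law. They give an error bound in general fields, which is our main subject, and local exponential stability in circular fields. The extended version [2] keeps the proofs of both results. A later journal paper [3] also studies a PI-like design. We have seen only its abstract, so our comparisons refer to [1] and [2], which contain the simplest proofs known to us.

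Our proof rests on the fact that the error rate enters the turning rate with a constant coefficient. A linear combination of error and heading therefore cancels it exactly. This combination decreases while the error is large and positive. The error can then grow only through a change of relative heading, and that heading is eventually confined to a sector.

Section II fixes the model. Section III recalls the controller and the statements of [1], and compares the proofs. Sections IV and V treat circular and general fields. Section VI gives the counterexample, and Section VII concludes.

## II. Problem Formulation

A Dubins robot with constant speed $v>0$ and turning rate $\omega$ obeys

$$\dot{\boldsymbol p}=v[\cos\theta,\ \sin\theta]',\qquad \dot\theta=\omega,\qquad t\ge t_0. \tag{1}$$

Given a field $F:\mathbb R^2\to\mathbb R$ and a desired level $s_d$, the tracking error is $\varepsilon(t)=F(\boldsymbol p(t))-s_d$.

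Two classes of fields are considered in [1]. A *circular field* has the form

$$F(\boldsymbol p)=s_d-\alpha(d-r_d),\qquad d=\|\boldsymbol p-\boldsymbol p_o\|, \tag{2}$$

with $r_d>0$ and $\alpha\ge\underline\alpha>0$. A *general field* is twice differentiable and satisfies, for positive constants $\gamma_i$,

$$\gamma_1\le\|\nabla F\|\le\gamma_2,\qquad \|\nabla^2F\|\le\gamma_3\qquad\text{on }\mathbb R^2. \tag{3}$$

Let $\vartheta(t)\in\mathbb R$ be a continuous choice of the polar angle of $-\nabla F(\boldsymbol p(t))$, and let $\phi=\theta-\vartheta$ be the relative heading. Then

$$\dot\varepsilon=-v\|\nabla F\|\cos\phi,\qquad \dot\phi=\omega-\dot\vartheta. \tag{4}$$

The robot is tangent to an isoline exactly when $\phi$ is an odd multiple of $\pi/2$.

## III. The Controller

### A. The PI-like controller and its stated guarantees

The controller of [1] is

$$\omega=k_pe+k_i\sigma,\qquad \dot\sigma=e,\qquad e=\dot\varepsilon+c_1\tanh(\varepsilon/c_2), \tag{5}$$

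where $k_p,c_1,c_2>0$ and $k_i\ge0$.

For circular fields, [1, Proposition 1] asserts local exponential stability of the motion $\varepsilon=0$, $\phi=-\pi/2$ if

$$k_p(k_p-2)v\underline\alpha>k_i>0,\qquad v\underline\alpha>c_1. \tag{6}$$

Positivity of $k_i$ is stated in the abstract of [1] and used in its proof.

For general fields, fix $\beta\in(0,\pi/2)$. The angle called $\epsilon$ in [1] is $\pi/2-\beta$. Put

$$B=\frac{c_2\gamma_3v+c_1\gamma_2}{k_pc_1\gamma_1\cos\beta}.$$

The parameter conditions of [1, Proposition 2] are

$$k_i=0,\quad c_1<v\gamma_1\sin\beta,\quad k_p>\frac{\gamma_3v}{\gamma_1\cos\beta\,(v\gamma_1\sin\beta-c_1)},\quad B<1. \tag{7}$$

The second condition is used tacitly in [1] and is explicit in [2, Proposition 8]. The printed conclusion is that $|\phi(t_0)+\pi/2|\le\beta$ implies

$$\limsup_{t\to\infty}|\varepsilon(t)|\le\tanh^{-1}B. \tag{8}$$

The last step toward (8) contains a scaling slip. The argument in [1], [2] arrives at $\limsup|e|\le c_1B/c_2$, and then applies a lemma on the equation $\dot z=-k\tanh z+b$. With $z=\varepsilon/c_2$, that lemma gives

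$$\limsup_{t\to\infty}|\varepsilon(t)|\le c_2\tanh^{-1}(B/c_2)\qquad\text{if }B<c_2. \tag{9}$$

This is at least as strong as (8) exactly when $c_2\ge1$. We prove (9) in full, and we prove (8) whenever $c_2\ge\cos\beta$. Section VI shows that (8) is false without some additional restriction.

### B. Comparison with the existing proofs

The proof of the error bound in [1], [2] has three stages. It computes $\ddot\varepsilon$ and uses its sign to argue that $\phi$ stays in a sector. It then bounds $e$ by a Lyapunov function. Finally it passes from $e$ to $\varepsilon$ by a second Lyapunov function.

We keep the idea of the sector, but obtain it from one inequality for $\sin\phi$. This also closes a small gap, since the sign of $\ddot\varepsilon$ does not determine that of $\dot\phi$ when $\|\nabla F\|$ varies. The other two stages are replaced by the single identity (14) below. We never differentiate $\dot\varepsilon$, $e$ or $\tanh$.

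The ingredients have precedents. Estimates for the rotation of the gradient appear in [7, Lemma 3.3]. Absorbing a damping term into the state is the classical device of Liénard. The integrated form of (5) appears in [2, Section 6.1], where it defines a controller for a single integrator. Arbitrary initial headings are treated in [2, Proposition 3] for circular fields. Our contribution is the use of the cancellation, together with a level-crossing argument, to bound the error in general fields.

For circular fields we use the linearization of [1], and replace its $3\times3$ Lyapunov matrices by a textbook test.

## IV. Isoline Tracking in Circular Fields

We use two standard facts. A cubic $z^3+a_2z^2+a_1z+a_0$ with positive coefficients has all its roots in the open left half-plane if $a_2a_1>a_0$ (Routh–Hurwitz). An equilibrium of a $C^1$ system is locally exponentially stable if all eigenvalues of its Jacobian lie in that half-plane [8, Chapter 4].

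**Proposition 1.** *Consider (1) and (5) in the field (2). If $0<k_i\le k_p^2v\alpha$, and in particular if (6) holds, then*
$$(d,\phi,\sigma)=\big(r_d,\,-\pi/2,\,-v/(k_ir_d)\big)$$
*is a locally exponentially stable equilibrium.*

*Proof.* Put $a=v\alpha$ and $c=c_1/c_2$. The closed loop is

$$\dot d=v\cos\phi,\qquad \dot\phi=k_pe+k_i\sigma-\frac vd\sin\phi,\qquad \dot\sigma=e,$$

where $e=-a\cos\phi-c_1\tanh(\alpha(d-r_d)/c_2)$. The stated point is an equilibrium, with Jacobian

$$\begin{bmatrix}0&v&0\\-k_pc\alpha-v/r_d^2&-k_pa&k_i\\-c\alpha&-a&0\end{bmatrix}.$$

The characteristic polynomial is

$$z^3+k_pa\,z^2+\big(k_pac+k_ia+v^2/r_d^2\big)z+k_iac.$$

Its coefficients are positive, and $a_2a_1>k_p^2a^2c\ge k_iac=a_0$. ∎

## V. Isoline Tracking in Scalar Fields

Throughout this section, assume (3) and $k_i=0$. The closed-loop vector field in $(\boldsymbol p,\theta)$ is bounded and locally Lipschitz, so solutions exist for all $t\ge t_0$.

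The vector $\nabla F(\boldsymbol p(t))$ has length at least $\gamma_1$, and its time derivative has length at most $v\gamma_3$. Hence $|\dot\vartheta|\le v\gamma_3/\gamma_1$. With $w=\dot\vartheta/k_p$, equations (4) and (5) become

$$\dot\varepsilon=-v\|\nabla F\|\cos\phi,\qquad \dot\phi=k_p\big(\dot\varepsilon+c_1\tanh(\varepsilon/c_2)-w\big), \tag{10}$$

where

$$|w|\le\delta:=\frac{v\gamma_3}{k_p\gamma_1}. \tag{11}$$

**Proposition 2.** *Assume (3) and $k_i=0$. Let $\beta\in(0,\pi/2)$, and suppose that*

$$\delta<c_1,\qquad c_1+\delta<v\gamma_1\sin\beta. \tag{12}$$

*Then, for every initial position and heading,*

$$\limsup_{t\to\infty}|\varepsilon(t)|\le c_2\tanh^{-1}\Big(\frac{\delta}{c_1}\Big)+\frac{\beta}{k_p}. \tag{13}$$

We first confine the heading.

**Lemma 1.** *If $c_1+\delta<v\gamma_1\sin\beta$, there are a time $T$ and an odd multiple $\phi_*$ of $\pi/2$ such that $|\phi(t)-\phi_*|<\beta$ for all $t\ge T$. If $|\phi(t_0)+\pi/2|<\beta$, one can take $T=t_0$ and $\phi_*=-\pi/2$.*

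*Proof.* Let $I=[-\cos\beta,\cos\beta]$. Whenever $\sin\phi\in I$, we have $|\cos\phi|\ge\sin\beta$, and (10) gives

$$\frac{d}{dt}\sin\phi\le-k_p|\cos\phi|\big(v\gamma_1|\cos\phi|-c_1-\delta\big)\le-k_p\sin\beta\,\big(v\gamma_1\sin\beta-c_1-\delta\big)<0.$$

So if $\sin\phi$ is ever in $I$, it drops below $I$ in finite time, and once below $I$ it stays there. Thus eventually $|\sin\phi|>\cos\beta$. This inequality says that $\phi$ lies in one of the disjoint intervals $(\phi_*-\beta,\phi_*+\beta)$, and both claims follow by continuity. ∎

*Proof of Proposition 2.* Take $T$ and $\phi_*$ from Lemma 1. By (10),

$$y:=\varepsilon-\frac{\phi-\phi_*}{k_p}\qquad\text{satisfies}\qquad \dot y=w-c_1\tanh(\varepsilon/c_2). \tag{14}$$

Fix $r>c_2\tanh^{-1}(\delta/c_1)$. While $t\ge T$ and $\varepsilon\ge r$, the quantity $y$ decreases at a rate of at least $c_1\tanh(r/c_2)-\delta>0$, yet stays above $r-\beta/k_p$. Hence $\varepsilon(T')<r$ for some $T'\ge T$.

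Suppose that $\varepsilon$ reaches $r+\beta/k_p$ after $T'$. Let $t_2$ be the first such time, and let $t_1$ be the last time before $t_2$ at which $\varepsilon=r$. At both times $\dot\varepsilon\ge0$, so $\cos\phi\le0$. Thus $\phi(t_1)$ and $\phi(t_2)$ lie in the same half of $(\phi_*-\beta,\phi_*+\beta)$, midpoint included, and differ by less than $\beta$. Consequently

$$y(t_2)-y(t_1)=\frac{\beta-\big(\phi(t_2)-\phi(t_1)\big)}{k_p}>0.$$

But $\varepsilon\ge r$ on $[t_1,t_2]$, so $y$ decreases there. This contradiction shows that $\limsup\varepsilon\le r+\beta/k_p$.

Relations (10) and (11) are preserved by $(\varepsilon,\phi,w)\mapsto(-\varepsilon,\pi-\phi,-w)$, so the same bound holds for $-\varepsilon$. Letting $r$ decrease to $c_2\tanh^{-1}(\delta/c_1)$ proves (13). ∎

**Remark 1.** Fix $c_2$, $\beta$ and $c_1<v\gamma_1\sin\beta$. Then (12) holds for all large $k_p$, and the bound (13) is $O(1/k_p)$. Neither (12) nor (13) involves $\gamma_2$.

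The bounds of [1] now follow by comparing constants.

**Corollary 1.** *Assume (3) and (7). For every initial position and heading, (9) holds if $B<c_2$, and (8) holds if $c_2\ge\cos\beta$.*

*Proof.* Take $\lambda=c_2$ in the first case and $\lambda=1$ in the second. In both cases $B<\lambda$ and $m:=c_2/(\lambda\cos\beta)\ge1$. Since $\gamma_2\ge\gamma_1$ and $1/\cos\beta>\tan\beta>\beta$,

$$1>\frac B\lambda=m\frac{\delta}{c_1}+\frac{\gamma_2}{\lambda k_p\gamma_1\cos\beta}>m\frac\delta{c_1}+\frac{\beta}{\lambda k_p}.$$

In particular $\delta<c_1$. Also, (7) gives $\delta<\cos\beta\,(v\gamma_1\sin\beta-c_1)$. Hence (12) holds.

Comparing power series term by term shows that $\tanh^{-1}(mq+x)\ge m\tanh^{-1}q+x$ for $q,x\ge0$ with $mq+x<1$. As $\lambda m\ge c_2$, we obtain

$$\lambda\tanh^{-1}(B/\lambda)>c_2\tanh^{-1}(\delta/c_1)+\beta/k_p.$$

Now apply (13). ∎

## VI. A Counterexample for Small $c_2$

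This section is not needed for the proofs above. It shows that (3), (7) and $\phi(t_0)=-\pi/2$ do not imply (8). The isolines will be zigzags, with right-angle bends separated by longer and longer straight pieces.

### A. The field and the parameters

Define a $C^2$ function $g$ by $g(x)=x$ for $x\le1$ and, for $j=1,2,\dots$,

$$g'(j^2+u)=(-1)^j(6u^2-4u^3-1)\quad(0\le u\le1),\qquad g'=(-1)^j\ \text{ on }[j^2+1,(j+1)^2].$$

Then $|g'|\le1$ and $|g''|\le3$. So $F(x_1,x_2)=g(x_1)-x_2$ satisfies (3) with $\gamma_1=1$, $\gamma_2=\sqrt2$ and $\gamma_3=3$. Choose

| $v$ | $\beta$ | $k_p$ | $k_i$ | $c_1$ | $c_2$ |
|---|---|---|---|---|---|
| $1$ | $10^{-2}$ | $10^3$ | $0$ | $10^{-5}$ | $10^{-8}$ |

The threshold for $k_p$ in (7) is below $301$, and $B=10^{-3}(\sqrt2+0.003)/\cos\beta$. Thus (7) holds and $\tanh^{-1}B<1.42\times10^{-3}$.

### B. The tracking error

Let $\phi(t_0)=-\pi/2$. Since $c_1+\delta=0.00301<\sin\beta$, Lemma 1 gives $|\phi+\pi/2|<0.01$ at all times. Here $\vartheta=\pi/2+\arctan g'(x_1)$, so $|\theta|<\pi/4+0.01$ and $1/2<\dot x_1\le1$. For large $j$, the robot therefore spends time at least $2j$ on the $j$th straight piece, and time less than $2$ on the next bend.

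Put $Y=k_p\varepsilon-\phi-\pi/2$. Then $|Y-k_p\varepsilon|<0.01$, and (10) gives

$$\dot Y=\dot\vartheta-0.01\tanh(\varepsilon/c_2).$$

If $\varepsilon$ is unbounded, (8) already fails, so assume that $\varepsilon$ and hence $Y$ are bounded.

On a straight piece $\dot\vartheta=0$. Whenever $|Y|\ge0.02$ there, $\varepsilon$ has the sign of $Y$ and $|\varepsilon|\ge10^{-5}$, so $|Y|$ decreases at a rate of at least $0.01\tanh(10^3)$. Thus $|Y|\le0.02$ at the end of every sufficiently late straight piece.

Across the next bend, $\vartheta$ changes by $\pm\pi/2$, while the $\tanh$ term changes $Y$ by less than $0.02$. At the end of the bend we therefore have $k_p|\varepsilon|\ge\pi/2-0.05>1.52$. Hence

$$\limsup_{t\to\infty}|\varepsilon(t)|\ge1.52\times10^{-3}>\tanh^{-1}B.$$

## VII. Conclusion

For general fields and zero integral gain, the error bound follows from a sector estimate and the identity (14). Under the parameter conditions of [1], this recovers the correctly scaled bound (9) in full, and the printed bound (8) for $c_2\ge\cos\beta$, from any initial heading. The printed bound can fail for small $c_2$. For circular fields, $0<k_i\le k_p^2v\alpha$ suffices for local exponential stability.
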